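# A Short Proof of the Regret Bound for Bayesian Optimization with Cost-varying Variable Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Tay et al. (2023) bounded the regret of UCB-CVS, their algorithm for *Bayesian optimization with cost-varying variable subsets* (BOCVS), by combining a kernel confidence theorem, an information gain lemma, and one concentration bound per control set. This paper proves their theorem directly. The objective function and the noise are packed into one vector of a Hilbert space, and the queries are orthogonalized in that space. Bessel's inequality then bounds the posterior error, and the base-times-height formula bounds the posterior variances. Only two scalar exponential moment estimates remain. The argument needs no covariance operator, matrix inverse update, or split into bias and noise. It gives explicit constants and a slightly stronger bound.

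## 1 Introduction

*Bayesian optimization* (BO) seeks the maximum of an unknown function from a small number of noisy evaluations. In BOCVS [14], the learner pays to fix a subset of the input variables, and the environment draws the others. The main result of [14], Theorem 4.1 there, bounds the cost-weighted regret of the UCB-CVS algorithm and yields its no-regret guarantee.

The printed proof is brief because it imports most of its content, above all the confidence theorem of [3]. Shorter derivations of such confidence bounds have since appeared [4, 11, 16]. They still pass through a covariance operator on the function space, which must be manipulated and then related to the posterior that the algorithm computes.

This paper avoids that passage. Once each observation is given its own noise coordinate, the posterior formulas describe an orthogonal projection. Bessel's inequality then bounds the error at every point by a sum with one scalar term per iteration, which is the form a supermartingale argument needs. The contributions are:

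- A complete proof of [14, Theorem 4.1], for the same algorithm and exploration parameter, from three textbook facts (Sec. 4.1 and Appendix A.1);
- A separate example showing that the proof covers every regularization parameter for which that theorem holds (Sec. 4.2);
- A step-by-step comparison with the shortest earlier route known to me (Sec. 5).

## 2 Related Work

The work of [14] added costs to the partially specified queries of [6], and [7] considered unknown costs. The confidence theorem used in [14] extends the self-normalized inequality of [1] to kernels by a double Gaussian mixture [3]. The work of [16] instead truncates to finite dimensions and takes a limit. The work of [2] derives self-normalized bounds from online regression regret and a scalar supermartingale.

Two works are closest to this one. Maran and Szepesvári [11, Lemma C.2] verify the self-normalized supermartingale one step at a time, using rank-one inverse and determinant updates and a scalar Gaussian integral. I use the same kind of integral but need neither update. Flynn and Reeb [4] obtain the confidence radius (3) below from a multivariate Gaussian mixture and Lagrangian duality. My noise supermartingale is theirs, written as a product of one-step factors; see also [12]. Neither the radius nor the supermartingale is new.

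The other ingredients also have precedents. Reading the posterior variance through a noise-augmented kernel appears in [9, Sec. 3.4], and orthogonalizing observations is the innovations method [8]. Inequality (7) below is a sequential, noise-augmented form of the classical interpolation error bound of [5]. The sum on its left side is the subject of the ridge regression identity of [17]. Bounding sums of variances by information gain is due to [13]. My estimate for the random variables is the usual multiplicative Chernoff step, and it replaces [10, Lemma 3]. The contribution here is to use one orthogonalization for all the linear algebra in the regret proof. None of these research results is assumed.

## 3 BO and Gaussian Processes

Let $k$ be a positive semidefinite kernel on $\mathcal X=[0,1]^d$ with $k(\mathbf x,\mathbf x)\le1$, and let $\mathcal H$ be its *reproducing kernel Hilbert space* (RKHS). The objective $f\in\mathcal H$ has norm at most $B$. A query $\mathbf x_t$ returns $y_t=f(\mathbf x_t)+\xi_t$. Write $\mathcal F_t$ for the history of the first $t$ iterations. The noise is $\sigma$-sub-Gaussian:

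$$\mathbb E\big[e^{\theta\xi_t}\mid\mathcal F_{t-1},\mathbf x_t\big]\le e^{\theta^2\sigma^2/2}\qquad\text{for all }\theta\in\mathbb R .$$

This includes the i.i.d. noise of [14]. For a fixed $\lambda>0$, the *Gaussian process* posterior has mean and variance

$$\mu_t(\mathbf x):=\mathbf k_t(\mathbf x)^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf y_t,\qquad \sigma_t^2(\mathbf x):=k(\mathbf x,\mathbf x)-\mathbf k_t(\mathbf x)^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf k_t(\mathbf x),\tag{1}$$

where $\mathbf y_t=(y_j)_{j\le t}$, $\mathbf k_t(\mathbf x)=(k(\mathbf x,\mathbf x_j))_{j\le t}$, and $\mathbf K_t=(k(\mathbf x_j,\mathbf x_{j'}))_{j,j'\le t}$. The *maximum information gain* of $\mathcal A\subseteq\mathcal X$ is

$$\gamma_n(\mathcal A):=\sup_{\mathbf x_1,\dots,\mathbf x_n\in\mathcal A}\tfrac12\log\left|\mathbf I+\lambda^{-1}\mathbf K_n\right|,\qquad\gamma_0(\mathcal A):=0 .$$

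The proof uses the following textbook facts.

- **Bessel's inequality.** If $w_1,\dots,w_n$ are non-zero and pairwise orthogonal, then $\sum_j\langle h,w_j\rangle^2/\|w_j\|^2\le\|h\|^2$ for every vector $h$.
- **Base times height.** The Gram determinant of a finite list of vectors is the product of the squared distances from each vector to the span of its predecessors.
- **Ville's inequality** [15]. If $(Z_t)$ is adapted and $\mathbb E[e^{Z_t}\mid\mathcal F_{t-1}]\le1$ for all $t$, then with probability at least $1-e^{-L}$, $\sum_{t\le n}Z_t\le L$ for all $n$. This is Markov's inequality for the supermartingale $\exp\sum_{t\le n}Z_t$, stopped when it first exceeds $e^L$.

## 4 BO with Cost-varying Variable Subsets (BOCVS)

There are $m$ *control sets* $\mathcal I_1,\dots,\mathcal I_m\subseteq[d]$ with costs $0<c_1\le\dots\le c_m$. In iteration $t$, the learner uses $\mathcal F_{t-1}$ to select an index $i_t$ and values $\mathbf x^{i_t}$ for the variables in $\mathcal I_{i_t}$, and pays $c_{i_t}$. The remaining variables are a fresh draw $\mathbf X^{-i_t}$ from a known distribution $\mathbb P^{-i_t}$. Together they form the observed query $\mathbf x_t=[\mathbf x^{i_t},\mathbf X^{-i_t}]$.

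The *feasible set* $\widetilde{\mathcal X}_i$ is the smallest closed box that almost surely contains a query made with control set $i$, whichever values the learner selects. The proof uses only that $\mathbf x_t\in\widetilde{\mathcal X}_{i_t}$ almost surely.

Play stops when the budget cannot cover the next choice. Let $T$ be the resulting random number of iterations, and let $T_i$ count those that use control set $i$. Let $(i^*,\mathbf x^{i^*})$ maximize $\mathbb E[f([\mathbf x^i,\mathbf X^{-i}])]$. The regret is

$$R_T:=\sum_{t=1}^Tc_{i_t}\Big(\mathbb E\big[f([\mathbf x^{i^*},\mathbf X^{-i^*}])\big]-\mathbb E\big[f([\mathbf x^{i_t},\mathbf X^{-i_t}])\big]\Big),$$

where expectations of this form average over the uncontrolled variables only. As in [14], the functions involved are taken to be measurable and the maxima to be attained.

### 4.1 UCB-CVS

The algorithm of [14] takes tolerances $\epsilon_t\ge0$ and forms the upper confidence bound $u_{t-1}:=\mu_{t-1}+\beta_t\sigma_{t-1}$. It gives each pair $(i,\mathbf x^i)$ the score $\mathbb E[u_{t-1}([\mathbf x^i,\mathbf X^{-i}])]$. Among the control sets whose best score is within $\epsilon_t$ of the overall best, it keeps the cheapest and plays their highest-scoring pair. Consequently,

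$$\mathbb E\big[u_{t-1}([\mathbf x^{i^*},\mathbf X^{-i^*}])\big]\le\mathbb E\big[u_{t-1}([\mathbf x^{i_t},\mathbf X^{-i_t}])\big]+\epsilon_t .\tag{2}$$

No other property of the selection rule is needed.

**Theorem 4.1.** *Fix $\lambda>0$ and $\delta\in(0,1)$, and put $L:=\log(2/\delta)$. Let $(\beta_t)$ be a non-decreasing sequence with*

$$\beta_t\ge\sqrt{B^2+(2\sigma^2/\lambda)\big(\gamma_{t-1}(\mathcal X)+L\big)} .\tag{3}$$

*Then, with probability at least $1-\delta$, UCB-CVS satisfies*

$$R_T\le4\beta_T\left(\sum_{i=1}^mc_i\sqrt{2(1+\lambda)\,T_i\,\gamma_{T_i}(\widetilde{\mathcal X}_i)}+c_mL\right)+c_m\sum_{t=1}^T\epsilon_t .\tag{4}$$

*In particular, if $\lambda\ge1$ and $\beta_t=B+\sigma\sqrt{2(\gamma_{t-1}(\mathcal X)+1+\log((m+1)/\delta))}$, then with probability at least $1-\delta$,*

$$R_T\le\mathcal O\!\left(\Big(B+\sqrt{\gamma_T(\mathcal X)+\log\tfrac{m+1}\delta}\Big)\sum_{i=1}^mc_i\Big(\sqrt{T_i\gamma_{T_i}(\widetilde{\mathcal X}_i)}+\log\tfrac{m+1}\delta\Big)\right)+c_m\sum_{t=1}^T\epsilon_t ,\tag{5}$$

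*where the implied constant depends only on $\sigma$ and $\lambda$.*

Bound (5) is [14, Theorem 4.1]. Bound (4) is slightly stronger: it allows a $\beta_t$ that does not depend on $m$, and it replaces $\sum_ic_i\log((m+1)/\delta)$ by $c_m\log(2/\delta)$.

The proof has three steps. Orthogonalizing the queries gives two deterministic inequalities. Ville's inequality is then applied once to the noise and once to the uncontrolled variables. Finally, the regret is summed using (2). Appendix A contains all proofs.

### 4.2 Practical Considerations

The statement in [14] leaves $\lambda$ implicit, and its proof inherits $\lambda=1+2/T$ from [3]. Since $\lambda$ is an input to the algorithm, the horizon in that formula must be fixed beforehand. Every such choice lies in $(1,3]$, where the constant in (5) is uniform in $\lambda$. A learner who prefers $\lambda<1$ can use (3), but cannot keep the original $\beta_t$:

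**Proposition 4.2.** *For each $\lambda\in(0,1)$, there is a BOCVS problem on which, with the $\beta_t$ of [14], no implied constant makes (5) hold with probability $1-\delta$ for all budgets and all $\delta$.*

The condition $\lambda\ge1$ in (5) therefore loses nothing. This proposition is not used in proving Theorem 4.1.

## 5 Comparison and Discussion

The shortest earlier route known to me keeps the regret argument of [14] and proves its confidence bound by the method of [11, Lemma C.2]. The table lists what each route needs when written out in full.

| Task | [14] combined with [11] | This paper |
|---|---|---|
| Interpret the posterior | Rewrite (1) through the inverse of a covariance operator | Read (1) as a projection |
| Bound $f-\mu_t$ | Split into bias and noise, and bound each | Bessel's inequality |
| Obtain one term per iteration | Update the inverse and expand the self-normalized quadratic form | Already done by Bessel's inequality |
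| Bound a noise increment | Scalar Gaussian integral | The same |
| Reach $\gamma_{T_i}(\widetilde{\mathcal X}_i)$ | Determinant update, and comparison with a separate posterior for each control set | Base times height, for the same vectors |
| Handle uncontrolled variables | $m$ applications of [10, Lemma 3] | One use of $e^{-z}\le1-z/2$ |
| Failure events | $m+1$ | $2$ |

**(1) The main saving is in the first three rows.** They are replaced by the single inequality (7). Because $f$ and the noise form one vector, they never need to be estimated separately.

**(2) Both uses of information gain come from one inequality.** Inequality (8) holds for any set of iterations. It therefore gives both the confidence radius and the bound for each control set.

**(3) Independence across variables is not used.** Each $\mathbb P^{-i}$ may be any known joint distribution, whereas [14] assumes a product distribution.

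## 6 Conclusion

The regret guarantee of UCB-CVS follows from one Gram–Schmidt orthogonalization and two scalar supermartingales. The same proof applies to any selection rule that satisfies (2).

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Proc. NIPS*, 2011.

[2] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[3] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. In *Proc. ICML*, 2017.

[4] H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. In *Proc. AISTATS*, 2025. arXiv:2403.12732.

[5] M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*. University of Wisconsin Press, 1959.

[6] S. Hayashi, J. Honda, and H. Kashima. Bayesian optimization with partially specified queries. *Machine Learning*, 111(3):1019–1048, 2022.

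[7] Hoang et al. Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. In *Proc. AAAI*, 2025. arXiv:2412.15863.

[8] T. Kailath. An innovations approach to least-squares estimation, Part I. *IEEE Transactions on Automatic Control*, 13(6), 1968.

[9] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

[10] J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. In *Proc. COLT*, 2018.

[11] D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[12] W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. In *Proc. ALT*, 2021.

[13] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.

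[14] S. S. Tay, C. S. Foo, D. Urano, R. Leong, and B. K. H. Low. Bayesian optimization with cost-varying variable subsets. In *Proc. NeurIPS*, 2023.

[15] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[16] J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.

[17] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

## A Proofs

### A.1 Proof of Theorem 4.1

*Proof.* Let the algorithm run forever, ignoring the budget. The bound will hold for all horizons simultaneously, and hence at the random horizon $T$. Write

$$s_t:=\sigma_{t-1}(\mathbf x_t)\in[0,1],\qquad\bar s_t:=\mathbb E[s_t\mid\mathcal F_{t-1}],\qquad\rho_t:=1+s_t^2/\lambda .$$

**Step 1: Orthogonalize the queries.** This step is deterministic. Work in $\mathcal H\oplus\ell^2$, where $e_1,e_2,\dots$ is the standard basis of $\ell^2$. Fix $n\ge0$ and set

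$$v_t:=k(\mathbf x_t,\cdot)+\sqrt\lambda\,e_t,\qquad h:=f+\frac1{\sqrt\lambda}\sum_{t=1}^n\xi_te_t .$$

Then $\langle h,v_t\rangle=y_t$ for $t\le n$, and $v_1,\dots,v_t$ have Gram matrix $\mathbf K_t+\lambda\mathbf I$. The component of $k(\mathbf x,\cdot)$ orthogonal to $v_1,\dots,v_t$ is therefore

$$r_t(\mathbf x):=k(\mathbf x,\cdot)-\sum_{j=1}^t\big[(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf k_t(\mathbf x)\big]_j\,v_j .$$

Taking inner products with $k(\mathbf x,\cdot)$ and with $h$, and comparing with (1), gives

$$\|r_t(\mathbf x)\|^2=\sigma_t^2(\mathbf x),\qquad\langle h,r_t(\mathbf x)\rangle=f(\mathbf x)-\mu_t(\mathbf x)\qquad(0\le t\le n).\tag{6}$$

The vector $e_t$ is orthogonal to $\mathcal H$ and to $v_1,\dots,v_{t-1}$. So the component of $v_t$ orthogonal to its predecessors is $w_t:=r_{t-1}(\mathbf x_t)+\sqrt\lambda\,e_t$, and by (6),

$$\|w_t\|^2=\lambda\rho_t,\qquad\langle h,w_t\rangle=y_t-\mu_{t-1}(\mathbf x_t).$$

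Bessel's inequality for the orthogonal vectors $r_n(\mathbf x),w_1,\dots,w_n$ now gives, for every $\mathbf x$,

$$\frac{(f(\mathbf x)-\mu_n(\mathbf x))^2}{\sigma_n^2(\mathbf x)}+\sum_{t=1}^n\frac{(y_t-\mu_{t-1}(\mathbf x_t))^2}{\lambda\rho_t}\le\|h\|^2\le B^2+\sum_{t=1}^n\frac{\xi_t^2}\lambda .\tag{7}$$

If $\sigma_n(\mathbf x)=0$, then $f(\mathbf x)=\mu_n(\mathbf x)$ by (6), and the first term is read as $0$.

Next, let $S$ be a finite set of iterations whose queries lie in $\mathcal A$, and let $\mathbf K_S$ be their kernel matrix. The length $\|w_t\|$ is the distance from $v_t$ to the span of all its predecessors. It is at most the distance to the span of those predecessors indexed by $S$. Base times height thus gives $\prod_{t\in S}(\lambda\rho_t)\le|\mathbf K_S+\lambda\mathbf I|$, and so

$$\tfrac12\sum_{t\in S}\log\rho_t\le\gamma_{|S|}(\mathcal A).\tag{8}$$

For $S=[n]$, the product equals the determinant. Since $\rho_t\ge1$, this also shows that $\gamma_n$ is non-decreasing in $n$.

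**Step 2: Apply Ville's inequality twice.** For the noise, suppose $\sigma>0$ and define

$$Z_t:=\frac1{2\sigma^2}\left(\xi_t^2-\frac{(y_t-\mu_{t-1}(\mathbf x_t))^2}{\rho_t}\right)-\frac12\log\rho_t .$$

Condition on $\mathcal F_{t-1}$ and $\mathbf x_t$. Let $G$ be a scalar Gaussian, independent of $\xi_t$, with mean $\mu_{t-1}(\mathbf x_t)-f(\mathbf x_t)$ and variance $\sigma^2(\rho_t-1)\ge0$. Variances add under Gaussian convolution, so

$$\mathbb E_G\exp\left(-\frac{(\xi_t-G)^2}{2\sigma^2}\right)=\frac1{\sqrt{\rho_t}}\exp\left(-\frac{(y_t-\mu_{t-1}(\mathbf x_t))^2}{2\sigma^2\rho_t}\right).$$

Equivalently, $e^{Z_t}=\mathbb E_G\exp\big(G\xi_t/\sigma^2-G^2/(2\sigma^2)\big)$. For each fixed $G$, sub-Gaussianity bounds the mean of this exponential over $\xi_t$ by $1$. Exchanging the two non-negative integrals gives $\mathbb E[e^{Z_t}\mid\mathcal F_{t-1}]\le1$.

By Ville's inequality, with probability at least $1-\delta/2$, $\sum_{t\le n}Z_t\le L$ for all $n$. On this event, (7), (8), and (3) give, for all $n\ge0$ and $\mathbf x\in\mathcal X$,

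$$\frac{(f(\mathbf x)-\mu_n(\mathbf x))^2}{\sigma_n^2(\mathbf x)}\le B^2+\frac{2\sigma^2}\lambda\sum_{t=1}^n\Big(Z_t+\tfrac12\log\rho_t\Big)\le B^2+\frac{2\sigma^2}\lambda\big(L+\gamma_n(\mathcal X)\big)\le\beta_{n+1}^2 .\tag{9}$$

If $\sigma=0$, the noise vanishes and (7) bounds the left side by $B^2\le\beta_{n+1}^2$ directly.

For the uncontrolled variables, put $z_t:=c_{i_t}s_t/c_m\in[0,1]$. Since $i_t$ is determined by $\mathcal F_{t-1}$, the conditional mean of $z_t$ is $\bar z_t:=c_{i_t}\bar s_t/c_m$. From $e^{-z}\le1-z/2$ on $[0,1]$,

$$\mathbb E[e^{-z_t}\mid\mathcal F_{t-1}]\le1-\bar z_t/2\le e^{-\bar z_t/2}.$$

Ville's inequality therefore applies to $\bar z_t/2-z_t$. With probability at least $1-\delta/2$, for all $n$,

$$\sum_{t=1}^nc_{i_t}\bar s_t\le2\sum_{t=1}^nc_{i_t}s_t+2c_mL .\tag{10}$$

**Step 3: Sum the regret.** With probability at least $1-\delta$, both (9) and (10) hold. By (9), $f\le u_{t-1}\le f+2\beta_t\sigma_{t-1}$ on $\mathcal X$. Substituting these bounds into the two sides of (2) gives

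$$\mathbb E\big[f([\mathbf x^{i^*},\mathbf X^{-i^*}])\big]-\mathbb E\big[f([\mathbf x^{i_t},\mathbf X^{-i_t}])\big]\le2\beta_t\bar s_t+\epsilon_t .$$

Multiply by $c_{i_t}$, sum over $t$, and use $\beta_t\le\beta_T$ and (10):

$$R_T\le4\beta_T\left(\sum_{i=1}^mc_i\sum_{t\in S_i}s_t+c_mL\right)+c_m\sum_{t=1}^T\epsilon_t,\qquad S_i:=\{t\le T:i_t=i\}.$$

For each $i$,

$$\Big(\sum_{t\in S_i}s_t\Big)^2\overset{(i)}\le T_i\sum_{t\in S_i}s_t^2\overset{(ii)}\le(1+\lambda)\,T_i\sum_{t\in S_i}\log\rho_t\overset{(iii)}\le2(1+\lambda)\,T_i\,\gamma_{T_i}(\widetilde{\mathcal X}_i),$$

where $(i)$ is the Cauchy–Schwarz inequality, $(ii)$ uses $\log\rho_t\ge1-1/\rho_t=s_t^2/(\lambda+s_t^2)\ge s_t^2/(1+\lambda)$, and $(iii)$ is (8). This proves (4).

Finally, the $\beta_t$ of [14] is non-decreasing, and it satisfies (3) when $\lambda\ge1$ because $\log((m+1)/\delta)\ge L$. Since $L\ge\log2$, it also satisfies $\beta_T=\mathcal O\big(B+\sqrt{\gamma_T(\mathcal X)+\log((m+1)/\delta)}\big)$. Together with $c_mL\le\sum_ic_i\log((m+1)/\delta)$, this turns (4) into (5). $\square$

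### A.2 Proof of Proposition 4.2

*Proof.* Take $d=m=1$, $\mathcal I_1=\{1\}$, $c_1=1$, $\epsilon_t=0$, $k(x,x')=xx'$, and $f(x)=x$. Let the noise be standard Gaussian, so that $B=\sigma=1$, and let the budget be an integer $T$. Then $\gamma_t(\mathcal X)=\frac12\log(1+t/\lambda)$.

The function $u_{t-1}$ is linear, so the algorithm queries $1$ when its slope is positive and $0$ when it is negative. A query at $0$ leaves the posterior unchanged. Generate the successive observations at $1$ in advance, which does not change the law of the run, and let $Y_j\sim\mathcal N(j,j)$ be the sum of the first $j$. After $j$ queries at $1$, (1) gives

$$u_{t-1}(x)=x\,\frac{Y_j+\beta_t\sqrt{\lambda(\lambda+j)}}{\lambda+j}.$$

Almost surely, this slope is never zero.

Since $\lambda<1$, there is an $n$ with $\kappa:=\lambda(\lambda+n)/n<1$. On the event $E:=\{Y_n<-\beta_T\sqrt{\lambda(\lambda+n)}\}$, the point $1$ is queried at most $n$ times, so $R_T\ge T-n$.

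Let $\delta\to0$ with $L=\log(2/\delta)$ and $T=\lceil L^2\rceil$. Then $\beta_T^2=(2+o(1))L$, and the Gaussian tail gives $\Pr(E)=e^{-(\kappa+o(1))L}$. This exceeds $\delta=2e^{-L}$ for small $\delta$. However, the right side of (5) is $\mathcal O(L^{3/2}\sqrt{\log L})=o(T)$. For any implied constant, (5) therefore fails with probability greater than $\delta$ once $\delta$ is small enough. $\square$

## B Limitations

This paper treats the general regret theorem of [14]. It does not revisit Proposition 4.2, Lemma 4.3, or Theorem 4.4 of that work, which require additional hypotheses. The dependence of the regret bound on $T$ and on the information gain is unchanged. As in [14], the kernel, the bounds $B$ and $\sigma$, and the distributions of the uncontrolled variables are assumed known.
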